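# On the Size of Linear Programs for Min-Max-Delay: Constant-Factor and Instance-Wise Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Min-Max-Delay problem asks for a flow of given rate whose slowest path is as fast as possible. The known exact algorithm tests a deadline $T$ with a time-expanded linear program of size $O(|E|T)$. We study all linear programs that perform this test and take the real edge capacities as right-hand sides. We prove unconditionally that the size $O(|E|T)$ is optimal in the worst case up to a constant factor, at every edge density, whenever $T\le |E|^\gamma$. The constant depends only on $\gamma$. We also determine the least size for *every* three-hop network with parallel edges and every feasible deadline. It equals the number of edges plus the number of critical paths, up to a factor logarithmic in the largest edge delay. Both results follow from a new bound on extension complexity. A special case is that the incidence polytope of any set of integer triples with a common sum needs, up to an absolute constant, as many inequalities as it has vertices.

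## I. Introduction

In interactive video, networked control and the shipment of perishable goods, the slowest part of a stream decides its quality. Liu, Deng, Zeng and Chen [1] model this as **Min-Max-Delay**: route a given rate through a capacitated network so that the largest path delay is minimal. They prove the problem weakly NP-complete and solve it by binary search over a deadline $T$. Each step solves a time-expanded linear program, due to Wang and Chen [2], with a variable for every edge and time step. With $N\triangleq\max\{|V|,|E|\}$ and largest edge delay $d_{\max}$, this program has $O(N^2d_{\max})$ variables, and that number governs the running time. We ask whether a smaller program can do the same job.

Two lines of work bear on this question; see Tab. I. The first gives conditional bounds on the time needed to find a cheapest path that meets a deadline. Kociumaka and Polak [3] prove a bound of $(|E|T)^{1-o(1)}$ for unit delays under the APSP or Min-Plus Convolution hypothesis. Abboud et al. [4] prove such a bound for general delays under the Strong Exponential Time Hypothesis.

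The second line, begun by Yannakakis [5], bounds the size of linear programs unconditionally. Its bounds for knapsack [6]–[9] apply to the chain network in the NP-completeness proof of [1]. The strongest one [9] is $2^{\Omega(n)}$ for $n$ items of weight $2^{O(n)}$, which is $T^{\Omega(1)}$ in terms of the deadline. Kwan, Sauermann and Zhao [10] construct polytopes of dimension $n^{o(1)}$ with $n$ vertices that need $n^{1-o(1)}$ inequalities. To our knowledge, no earlier bound matches the time-expanded program.

**Table I. Lower bounds for routing under a deadline.**

| | Quantity | Bound | Hypothesis |
|---|---|---|---|
| [3], [4] | running time | $(\lvert E\rvert T)^{1-o(1)}$ | needed |
| [6]–[9] | program size | up to $T^{\Omega(1)}$ | none |
| Thm. 3 | program size | $\Omega(\lvert E\rvert T)$ for polynomial $T$ | none |

Our contributions are as follows.

▷ In Sec. III we prove a lower bound for polytopes defined by integer tuples with a common sum (Thm. 1). For triples, it gives the extension complexity of every instance up to an absolute constant (Cor. 1).

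▷ In Sec. IV we determine the least program size of every three-hop network, up to a factor $O(\log(d_{\max}+2))$ (Thm. 2). The factor is constant if the differences between consecutive delays of parallel edges lie on boundedly many scales.

▷ In Sec. V we prove that time expansion is optimal up to a constant factor whenever $T$ is polynomially bounded (Thm. 3). In particular, the size $N^2d_{\max}$ in [1] cannot be reduced by more than a constant factor for polynomially bounded $d_{\max}$. The dynamic program for knapsack is optimal in the same sense (Cor. 2).

These are bounds on program size, not on the running time of arbitrary algorithms. The constants are very large, and we have not optimized them.

Several ingredients come from earlier work. We use the rectangle covering argument of [5]. The partition in Lem. 3 is in the spirit of Göös et al. [11], and inequalities built from fractional parts go back to Gomory and Johnson [12]. The first two networks in Thm. 3 follow the layouts of [3]. The new ingredients are a family of inequalities based on the Erdős–Ginzburg–Ziv theorem [13], and an induction (Lem. 4) that analyzes them with only a constant loss.

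## II. System Model and Problem Formulation

A network is a directed graph $G\triangleq(V,E)$ with a source $s$, a sink $t$ and non-negative integer delays $d_e$. The delay $d^p$ of a path $p$ is the sum of its edge delays. Let $P^T$ be the set of $s$–$t$ paths with $d^p\le T$, which we assume is non-empty. With $\chi^p$ the incidence vector of $p$, define
$$\mathcal C(G,T)\triangleq \operatorname{conv}\{\chi^p:p\in P^T\}+\mathbb R^E_{\ge0}.$$
Capacities $c$ can carry rate $R$ with maximum delay at most $T$ exactly when $c/R\in\mathcal C(G,T)$.

**Definition 1 (Program Size).** The extension complexity $\operatorname{xc}(\mathcal Q)$ of a polyhedron $\mathcal Q$ is the least number of inequalities in a system of linear equations and inequalities whose solution set has $\mathcal Q$ as a linear image. We write $\mathsf{LP}(G,T)\triangleq\operatorname{xc}(\mathcal C(G,T))$.

Thus $\mathsf{LP}(G,T)$ is a lower bound for every linear program that takes the real capacities as right-hand sides and is feasible exactly when they support unit rate within the deadline. The program may have any number of variables and equations, with coefficients depending arbitrarily on the graph, the delays and $T$.

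The time-expanded program is of this kind, so $\mathsf{LP}(G,T)=O(|E|(T+1))$. Also $\mathsf{LP}(G,T)\ge|E|$, since $\mathcal C(G,T)$ has dimension $|E|$ and contains no line. Passing to a face or a linear image does not increase $\operatorname{xc}$.

**Definition 2 (Constant-Sum Polytope).** A finite set $Y\subset\mathbb Z^k$ is *constant-sum* if all its points have the same coordinate sum. For $y\in Y$, let $\chi^y$ be the 0/1 vector indexed by pairs $(a,z)\in[k]\times\mathbb Z$ that has a 1 exactly where $y_a=z$. Put $\Pi(Y)\triangleq\operatorname{conv}\{\chi^y:y\in Y\}$.

A *$k$-hop network* has $k+1$ layers of nodes, the first being $\{s\}$ and the last $\{t\}$. Every edge goes from one layer to the next, and parallel edges are allowed.

Given integer edge weights $\omega_e$, number the nodes by distinct integers $\nu(v)$ and fix an integer $\Gamma>2\max_e|\omega_e|$. The *tag* of $e=(u,v)$ is $\omega_e+\Gamma(\nu(v)-\nu(u))$. The $k$ tags of a path form its *tag vector*. This vector determines the nodes of the path and the weights of its edges.

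**Lemma 1.** *Let $G$ be a $k$-hop network, and let $Y$ be the set of tag vectors of the paths of maximum weight in $P^T$. Then $Y$ is constant-sum and $\mathsf{LP}(G,T)\ge\operatorname{xc}(\Pi(Y))$.*

*Proof:* The tags of $p$ sum to $\omega(p)+\Gamma(\nu(t)-\nu(s))$. The costs $\Gamma-\omega_e$ are positive and total $k\Gamma-\omega(p)$ on $p$. So the face of $\mathcal C(G,T)$ that minimizes them is the convex hull of the maximum-weight paths in $P^T$. Adding up the coordinates of edges with equal hop and tag maps this face onto $\Pi(Y)$. ∎

## III. Lower Bound for Constant-Sum Polytopes

Throughout this section $q$ is a prime and $k\triangleq2q-1$. All constants may depend on $q$.

**Definition 3 (Good Set).** Let $\Lambda\ge1$. A *short relation* of $\delta\in\mathbb Z^k$ is a vector $\lambda\in\mathbb Z^k$ with $\lambda\cdot\delta=0$ and $\max_a|\lambda_a|\le\Lambda$. We call $\delta$ *$\Lambda$-good* if there is a set $S\subseteq[k]$ with $|S|=q$ such that
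$$\sum_{a\in S}\lambda_a\equiv0\pmod q\quad\text{for every short relation }\lambda .$$
A set is $\Lambda$-good if every difference of two distinct points in it is $\Lambda$-good.

The condition becomes stronger as $\Lambda$ grows. The zero vector is never good, because the unit vectors are short relations of it.

**Lemma 2.** *A vector $\delta$ is $\Lambda$-good in each of the following cases.*

*(a) Its short relations and the all-ones vector $\mathbf 1$ span a space of dimension at most 2.*

*(b) There is a set $J\subseteq[k]$ with $|J|\ge q$ on which every short relation is constant.*

*Proof:* In case (a), the integer points of the span form a lattice of rank at most 2 that contains the primitive vector $\mathbf 1$. This lattice is therefore generated by $\mathbf 1$ and one further vector $\mu$. The Erdős–Ginzburg–Ziv theorem [13] states that any $2q-1$ integers include $q$ whose sum is divisible by $q$. Apply it to the entries of $\mu$ to obtain $S$. In case (b), take any $q$-subset of $J$. ∎

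**Theorem 1.** *For every prime $q$ there are constants $\Lambda_q$ and $K_q$ with the following property. If $Y\subset\mathbb Z^k$ is constant-sum and $X\subseteq Y$ is $\Lambda_q$-good, then*
$$\operatorname{xc}(\Pi(Y))+1\ge |X|/K_q .$$

**Corollary 1.** *Every non-empty constant-sum set $Y\subset\mathbb Z^3$ satisfies $|Y|/K_2-1\le\operatorname{xc}(\Pi(Y))\le|Y|$.*

*Proof:* Take $q=2$. For a difference $\delta\neq0$ of two points of $Y$, the vector $\mathbf 1$ and all short relations lie in the plane orthogonal to $\delta$. So $Y$ is good by Lem. 2(a), and Thm. 1 gives the lower bound. The upper bound uses one non-negative variable per vertex. ∎

To prove Thm. 1, we attach a random valid inequality to every point of $X$. We then show that one inequality of a linear program can serve only a constant expected number of these points.

### A. Partition into Spread-Out Pieces

Put $\kappa\triangleq2^{-k}$.

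**Lemma 3.** *There is a constant $K_0$ such that every finite $H\subset\mathbb Z^k$ can be partitioned into at most $K_0$ leftover points and pieces $Z$ of size at least 2, with numbers $\epsilon_Z>0$, so that:*

*(i) an affine hyperplane that does not contain $Z$ contains at most $\epsilon_Z|Z|$ points of $Z$;*

*(ii) $\sum_Z\epsilon_Z|Z|^{\kappa/2}\le K_0$.*

*Proof:* We remove pieces in rounds until at most $2^{1/\kappa}$ points remain. Suppose a round starts with $h>2^{1/\kappa}$ points, and put $\rho\triangleq2h^{-\kappa}<1$. As long as at least $h/2$ points remain, we find a piece as follows.

Let $Z_0$ be the set of remaining points. Given $Z_i$, put $\epsilon_i\triangleq\rho|Z_i|/h$. If some hyperplane not containing $Z_i$ contains more than $\epsilon_i|Z_i|$ of its points, let $Z_{i+1}$ consist of those points. Then $\epsilon_{i+1}>\epsilon_i^2$ and the affine dimension drops. The process therefore stops at some $i\le k$, and
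$$\epsilon_i\ge\epsilon_0^{2^k}\ge(\rho/2)^{2^k}=1/h .$$
Hence $|Z_i|\ge1/\rho>1$. We remove the piece $Z=Z_i$ and set $\epsilon_Z=\epsilon_i$, so (i) holds.

The pieces of one round are disjoint, so their values $\epsilon_Z$ sum to at most $\rho$. The round thus contributes at most $2h^{-\kappa/2}$ to the sum in (ii). Since $h$ at least halves between rounds, the total is at most $2/(1-2^{-\kappa/2})$. ∎

### B. Few Points Are Isolated

Let $\mathbb T\triangleq\mathbb R/\mathbb Z$. For a vector or matrix over $\mathbb T$, let $\|\cdot\|$ be the largest distance of an entry from 0. For $w\in\mathbb F_q^r$, the point $w/q\in\mathbb T^r$ is well defined. We write $1_S$ for the indicator vector of $S$, and $\mathbf e(u)\triangleq\exp(2\pi\mathrm iu)$.

**Definition 4 (Isolated Point).** Let $H\subset\mathbb Z^k$ and $\theta\in\mathbb T^r$. A point $x\in H$ is *$(j,\eta)$-surrounded* in $H$ under $\theta$ if there are a $q$-set $S\subseteq[k]$ and a subspace $W\subseteq\mathbb F_q^r$ of codimension at most $jk$ with the following property. For every $w\in W$, some $y\in H$ satisfies
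$$\big\|(y_a-x_a)\theta-1_S(a)\,w/q\big\|\le\eta\quad\text{for all }a\in[k].\tag{1}$$
Otherwise $x$ is *$(j,\eta)$-isolated*.

A point that is surrounded in a subset of $H$ is also surrounded in $H$.

**Lemma 4.** *Put $\beta_j\triangleq\max\{0,1-j\kappa/2\}$. For all integers $j,r\ge0$ and all $0<\eta<1/2$, there are $\Lambda$ and $K$ with the following property. If $H$ is finite, non-empty and $\Lambda$-good, and $\theta$ is uniform on $\mathbb T^r$, then the expected number of $(j,\eta)$-isolated points of $H$ is at most $K|H|^{\beta_j}$.*

*Proof:* We use induction on $j$, for all $r$ and $\eta$ at once. The case $j=0$ is trivial. Let $j\ge1$. If $r\le k$, then $W=\{0\}$ and $y=x$ show that no point is isolated. So assume $r>k$.

**Choice of constants.** For an $r\times k$ matrix $u$ over $\mathbb T$, define
$$\psi(u)\triangleq\prod_{i,a}\cos^{2\ell}(\pi u_{ia})-\cos^{2\ell}(\pi\eta)=\sum_\alpha\hat\psi(\alpha)\,\mathbf e\Big(\sum_{i,a}\alpha_{ia}u_{ia}\Big).$$
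Here $\alpha$ ranges over the $r\times k$ integer matrices with entries in $[-\ell,\ell]$. The coefficients with $\alpha\ne0$ are non-negative and sum to at most 1. The constant coefficient $b\triangleq\hat\psi(0)$ is at least $(2\ell+1)^{-rk}-\cos^{2\ell}(\pi\eta)$. Fix $\ell$ so large that $b>0$. Note that $\psi(u)>0$ implies $\|u\|<\eta$.

For each $\alpha$, integer row reduction gives a matrix $U_\alpha\in GL_r(\mathbb Z)$ such that only the first $k$ rows of $U_\alpha\alpha$ can be non-zero. Choose $0<\eta'\le\eta$ so that $\|v\|\le\eta'$ implies $\|U_\alpha^{\top}v\|\le\eta$ for all $\alpha$. Let $\Lambda'$ and $K'$ be the constants for $(j-1,r-k,\eta')$, and put $\Lambda\triangleq\max\{\ell,\Lambda'\}$.

Partition $H$ by Lem. 3 and fix a piece $Z$. Call $\alpha$ *active* if $\alpha y\in\mathbb Z^r$ is not the same for all $y\in Z$. Define
$$F_\alpha(\theta)\triangleq\frac1{|Z|}\sum_{y\in Z}\mathbf e(\theta\cdot\alpha y).$$
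The expectation of $|F_\alpha|^2$ equals the probability that two independent uniform points $y,y'\in Z$ satisfy $\alpha y=\alpha y'$. For active $\alpha$, this is at most $\epsilon_Z$ by Lem. 3(i). So for active $\alpha$ the event $\mathcal E_\alpha\triangleq\{|F_\alpha(\theta)|\ge b\}$ satisfies
$$\Pr[\mathcal E_\alpha]\le\epsilon_Z/b^2.\tag{2}$$

**Case 1: $\mathcal E_\alpha$ occurs for no active $\alpha$.** We show that $Z$ has no isolated point. Take two distinct points of $Z$, and let $S$ witness that their difference is good. Every row of an inactive $\alpha$ is a short relation of this difference. Hence $\alpha1_S\equiv0\pmod q$ for every inactive $\alpha$.

Fix $x\in Z$ and $w\in\mathbb F_q^r$. Let $u(y)$ be the matrix whose columns are the vectors inside the norm in (1). Then
$$\frac1{|Z|}\sum_{y\in Z}\psi(u(y))=\sum_\alpha\hat\psi(\alpha)\,\mathbf e\big(-\theta\cdot\alpha x-w\cdot\alpha1_S/q\big)\,F_\alpha(\theta).$$
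Each inactive term equals $\hat\psi(\alpha)\ge0$, and the term $\alpha=0$ equals $b$. The active terms have total absolute value less than $b$. So the average is positive, and some $y\in Z$ satisfies (1). Thus $x$ is surrounded, with $W=\mathbb F_q^r$.

**Case 2: $\mathcal E_\alpha$ occurs for a given active $\alpha$.** Write $\theta=U_\alpha^\top(\theta^1,\theta^2)$. The parts $\theta^1\in\mathbb T^k$ and $\theta^2\in\mathbb T^{r-k}$ are independent and uniform. Since $\theta\cdot\alpha y=(\theta^1,\theta^2)\cdot U_\alpha\alpha y$, the event $\mathcal E_\alpha$ depends only on $\theta^1$.

Condition on $\theta^1$. Split $Z$ into at most $\lceil1/\eta'\rceil^{k^2}$ classes so that any $x,y$ in one class satisfy $\|(y_a-x_a)\theta^1\|\le\eta'$ for all $a$.

Suppose $x$ is $(j-1,\eta')$-surrounded in its class under $\theta^2$, with witnesses $S$ and $W'$. Then $x$ is $(j,\eta')$-surrounded under $(\theta^1,\theta^2)$, with witnesses $S$ and $\{0\}\times W'$. Now apply $U_\alpha^\top$, which is invertible modulo $q$. This shows that $x$ is $(j,\eta)$-surrounded under $\theta$.

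Every class is $\Lambda'$-good. By induction, the conditional expected number of isolated points in $Z$ is therefore at most $\lceil1/\eta'\rceil^{k^2}K'|Z|^{\beta_{j-1}}$.

**Summation.** Combine the two cases with (2), summing over the at most $(2\ell+1)^{rk}$ active matrices. For a constant $K''$, the expected number of isolated points in $Z$ is at most
$$K''\epsilon_Z|Z|^{\beta_{j-1}}\le K''|H|^{\beta_j}\,\epsilon_Z|Z|^{\kappa/2}.$$
By Lem. 3(ii), the total over all pieces and leftover points is at most $K_0+K''K_0|H|^{\beta_j}$. ∎

### C. Valid Inequalities

**Lemma 5.** *For every integer $C\ge1$ there are $r$ and $B\subset\mathbb F_q^r\setminus\{0\}$ such that $B$ meets every subspace of codimension at most $C$, and any $k$ or fewer distinct vectors of $B$ are linearly independent.*

*Proof:* Sample $L=\lceil2Cq^C\ln q\rceil\,r$ independent uniform vectors. There are at most $q^{Cr}$ subspaces of codimension at most $C$, and each is missed with probability at most $\exp(-Lq^{-C})\le q^{-2Cr}$. A non-trivial combination of at most $k$ samples vanishes with total probability at most $(qL)^kq^{-r}$. Both failure probabilities tend to 0 as $r$ grows. ∎

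*Proof of Thm. 1:* Put $j\triangleq2^{k+1}$, so that $\beta_j=0$. Take $r$ and $B$ from Lem. 5 with $C=jk$, and put $\eta\triangleq1/(2kq)$. Let $\Lambda_q$ and $K_q$ be the constants of Lem. 4 for $(j,r,\eta)$.

Fix $x\in X$ and $\theta\in\mathbb T^r$. An integer $z$ in position $a$ receives the *label* $w\in B\cup\{0\}$ if $\|(z-x_a)\theta-w/q\|\le\eta$. It has at most one label, since $2\eta<1/q$. Its *cost* is 1 if the label is 0, is 0 if the label lies in $B$, and is $k$ if it has no label. Let $\operatorname{cost}(y)$ be the total cost of the coordinates of $y$. This is a linear function of $\chi^y$. We claim that
$$\operatorname{cost}(y)\ge q-1\quad\text{for all }y\in Y.\tag{3}$$

This is clear if some coordinate has no label. Otherwise let the labels be $w_1,\dots,w_k$. Since $\sum_a(y_a-x_a)=0$, we have $\|\sum_aw_a/q\|\le k\eta<1/q$, and so $\sum_aw_a=0$. By linear independence, each vector of $B$ occurs as a label a multiple of $q$ times. As $k<2q$, at most $q$ labels are non-zero. At least $q-1$ labels are therefore 0, which proves (3).

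Inequality (3) is strict at $x$, because $\operatorname{cost}(x)=k$. Moreover, if $x$ is $(j,\eta)$-surrounded in a set $H\subseteq X$, then (3) is tight at some point of $H$. To see this, choose $w\in W\cap B$ and take $y$ as in (1).

Now take a system for $\Pi(Y)$ with $Q$ inequalities, and fix a preimage of each $\chi^y$. For $1\le i\le Q$, let $H_i$ be the set of $y\in X$ whose preimage has positive slack in inequality $i$. Put $H_0\triangleq X$. These sets do not depend on $\theta$.

By Farkas' lemma, the slack of (3) is a non-negative combination of the $Q$ slacks and the constant 1. Some term of this combination is positive at $x$. The corresponding set $H_i$ contains $x$ and contains no point at which (3) is tight. So $x$ is $(j,\eta)$-isolated in $H_i$.

Thus, for every $\theta$, each $x\in X$ is isolated in one of $H_0,\dots,H_Q$. Taking expectations over $\theta$ and applying Lem. 4 gives $|X|\le(Q+1)K_q$. ∎

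## IV. Every Three-Hop Network

Order each class of parallel edges by delay, breaking ties arbitrarily. The *gap* $g_e$ is the delay of the successor of $e$ minus $d_e$. The last edge of a class has gap $\infty$.

**Definition 5 (Critical Path).** An $s$–$t$ path $p$ is *critical* if $0\le T-d^p<g_e$ for every $e\in p$. That is, $p$ meets the deadline but misses it when any one edge is replaced by its successor.

Let $M$ be the number of critical paths. Let $\sigma$ be the number of integers $i\ge0$ for which $[2^i,2^{i+1})$ contains a gap, or $\sigma=1$ if there is no such $i$. Then $\sigma=O(\log(d_{\max}+2))$.

**Theorem 2.** *There is an absolute constant $K$ such that every three-hop network and every deadline with $P^T\neq\emptyset$ satisfy*
$$\frac{M+|E|}{K\sigma}\le\mathsf{LP}(G,T)\le M+2|E| .$$

*Proof:* **Upper Bound.** Use a variable $f^p\ge0$ for each critical path, with $\sum_pf^p=1$, and require $c\ge0$. For every edge $e$, add a *prefix constraint*: the total rate on $e$ and its earlier parallel edges is at most their total capacity. This makes $M+2|E|$ inequalities.

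Given a unit flow that respects the capacities and the deadline, replace edges by their successors as long as the deadline allows. Every path becomes critical and no prefix load grows, so the system has a solution.

Conversely, given a solution, process each parallel class in order. Assign the load of $e$ to unused capacity on $e$ or on earlier edges. The prefix constraints guarantee enough room, and no path becomes slower.

**Lower Bound.** A critical path with three infinite gaps is determined by its middle edge, so there are at most $|E|$ of them. The other critical paths fall into at most $\sigma$ groups according to their smallest gap. Fix a non-empty group $\mathcal M$, whose smallest gaps lie in $[\Delta,2\Delta)$ with $\Delta$ a power of two.

Choose $\xi_1,\xi_2$ independently and uniformly from $\{0,\dots,4\Delta-1\}$, and put $\xi_3\triangleq4\Delta-1-T-\xi_1-\xi_2$. An edge $e$ in hop $a$ gets the *shifted delay* $d_e+\xi_a$ and the weight
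$$\omega_e\triangleq\lfloor(d_e+\xi_a)/(4\Delta)\rfloor .$$
The shifted delays of $p$ sum to $4\Delta-1-(T-d^p)$. Hence $\omega(p)\le0$ for every $p\in P^T$.

For $p\in\mathcal M$, this sum lies in $[2\Delta,4\Delta)$. With probability $1/16$, the first two shifted delays both have residues below $\Delta$ modulo $4\Delta$, and then $\omega(p)=0$. Fix shifts for which at least $|\mathcal M|/16$ paths of $\mathcal M$ have weight 0. Let $Y$ be the set given by Lem. 1.

Every edge of a path in $\mathcal M$ has gap at least $\Delta$. At most four such edges in one parallel class have the same weight. So at most $64$ paths of $\mathcal M$ share a tag vector. By Cor. 1 and Lem. 1,
$$|\mathcal M|\le1024\,|Y|\le1024\,K_2\,(\mathsf{LP}(G,T)+1).$$
Sum over the groups and use $\mathsf{LP}(G,T)\ge|E|\ge1$. ∎

The theorem fails for four hops. Take four classes of parallel edges in series, each with delays $0,\dots,n$, and let $T=2n$. There are $\Theta(n^3)$ critical paths, but the time-expanded program has size $O(n^2)$.

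## V. Optimality of Time Expansion

Deadlines larger than the number of edges need more hops. We first find large good sets for them.

**Lemma 6.** *Let $q$ be prime, $k=2q-1$ and $\Lambda\ge1$, and let $m\le T\le m^{q-1}$ be positive integers. There are lists $A_1,\dots,A_k$, each of $m$ integers from $\{0,\dots,T-1\}$, and an integer $0\le\tau<kT$ such that*
$$Y\triangleq\Big\{y\in A_1\times\dots\times A_k:\ \sum_ay_a=\tau\Big\}$$
*contains a $\Lambda$-good set of size $\Omega(mT)$. The constant depends only on $q$ and $\Lambda$.*

*Proof:* Choose all $km$ entries independently and uniformly. Let $\tau$ be a most likely value of the sum of $k$ such entries. Its probability lies between $1/(kT)$ and $1/T$.

An index vector $I\in[m]^k$ selects a point $x(I)$. Call $I$ a *solution* if $x(I)\in Y$. Two distinct solutions $I,I'$ *conflict* if $\delta=x(I')-x(I)$ is not $\Lambda$-good.

Let $J$ be the set of positions where $I$ and $I'$ differ, and put $j=|J|$. There are $O(m^{k+j})$ pairs with a given $j$. Conditioned on $x(I)$, the values $\delta_a$ for $a\in J$ are independent, and each is uniform on $T$ consecutive integers. Any $i$ independent linear equations in them therefore hold with probability at most $T^{-i}$. If $I$ is a solution, then $I'$ is a solution exactly when $\sum_{a\in J}\delta_a=0$. We distinguish three cases.

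- **$j<q$.** Both are solutions with probability at most $T^{-2}$. The expected number of conflicts is $O(m^{k+q-1}/T^2)$.
- **$q\le j<k$.** By Lem. 2(b), a conflict needs a short relation that is not constant on $J$. This is one more independent equation, chosen from a bounded set. The expected number of conflicts is $O(m^{2k-1}/T^3)$.
- **$j=k$.** By Lem. 2(a), a conflict needs two more independent equations from a bounded set. The expected number of conflicts is $O(m^{2k}/T^4)$.

Since $m\le T\le m^{k-q}$, the total is at most $Cm^{2k-1}/T^3$ for some constant $C\ge1$.

Keep each index vector independently with probability $\rho\triangleq T^2/(2kCm^{k-1})$. This is at most 1, because $T^2\le m^{k-1}$. Then delete one member of every surviving conflict. The expected number of remaining solutions is at least
$$\frac{\rho\,m^k}{kT}-\frac{\rho^2Cm^{2k-1}}{T^3}=\frac{mT}{4k^2C}.$$
They select distinct points, since the zero vector is not good. ∎

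The next lemma removes parallel edges and large delays.

**Lemma 7.** *Let $n\le m\le n^2$ and $D\triangleq\lceil T/n\rceil\ge1$. Suppose a node $u$ is joined to each of $h\le n$ nodes by $\ell$ parallel edges, where $h\ell\le m$. Suppose all $h$ classes have the same list of delays in $[0,T]$. These edges can be replaced by a simple acyclic gadget with $O(n)$ nodes, $O(m)$ edges and delays at most $D$, without decreasing $\mathsf{LP}$ for any deadline. The same holds with all directions reversed.*

*Proof:* Put $b\triangleq\lceil\ell/n\rceil$. Split the list into at most $2n+1$ blocks, each with at most $b$ entries $z$ that share the value $\lfloor z/D\rfloor$. Build a path from $u$ with $O(n)$ edges of delay 0 or $D$, on which each block has its own node at delay $D\lfloor z/D\rfloor$ from $u$.

Give each of the $h$ heads $b$ auxiliary nodes, joined to it by zero-delay edges. There are $hb\le2n$ auxiliary nodes in total. For the $i$-th entry $z$ of a block and for each head, add an *exit edge* of delay $z\bmod D$ from the node of the block to the $i$-th auxiliary node of that head.

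Paths through the gadget correspond bijectively to the old edges. They have the same delays, and each has its own exit edge. Projecting the new polyhedron $\mathcal C$ onto the exit edges and the unchanged edges therefore gives the old one. ∎

**Theorem 3.** *Fix $\gamma\ge1$. For all positive integers $n,m,T$ with $n\le m\le n^2$ and $T\le m^\gamma$, there are a simple acyclic network $G$ and a deadline $T'=O(T)$ such that $G$ has $O(n)$ nodes, $O(m)$ edges and delays at most $\lceil T/n\rceil$, and*
$$\mathsf{LP}(G,T')=\Omega(mT).$$
*The constants depend only on $\gamma$. If $T\le n$, all delays can be taken equal to 1.*

*Proof:* We build a network with parallel edges and then apply Lem. 7 a bounded number of times. A *full class* consists of $T$ parallel edges with delays $0,\dots,T-1$.

**Case 1: $T\le\sqrt m$.** Take two middle layers with $h=\lfloor\sqrt m\rfloor$ nodes each. Join $s$ to every node of the first layer by a full class, and every node of the second layer to $t$ by a full class. Join the two layers completely by single zero-delay edges. Put $T'=T-1$. There are $h^2T\ge mT/4$ paths of delay exactly $T'$.

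**Case 2: $\sqrt m<T\le m$.** Take $h=\lfloor m/T\rfloor$ nodes in the first middle layer and one node in the second. Join every pair of nodes in consecutive layers by a full class. Put $T'=T-1$. There are $hT(T+1)/2\ge mT/4$ paths of delay exactly $T'$.

In both cases the counted paths are critical, and every finite gap equals 1. So $\sigma=1$, and Thm. 2 gives the bound.

**Case 3: $T>m$.** Choose a prime $q\ge\gamma+1$ and apply Lem. 6 with $\Lambda=\Lambda_q$. Place $k$ classes of parallel edges in series, with delay lists $A_1,\dots,A_k$, and put $T'=\tau$. Apply Lem. 1 with $\omega_e=d_e$. The resulting tag vectors form a translate of $Y$, and translation preserves goodness. Thm. 1 gives the bound.

Finally, let $T\le n$, so that Case 1 or 2 applies. In Lem. 7 we then have $D=b=1$, and the path from $u$ can consist of unit-delay edges only. Every $s$–$t$ path has the same number of zero-delay edges: five in Case 1 and six in Case 2. Give these edges delay 1 and raise the deadline by that number. This leaves the set of admissible paths unchanged. ∎

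Taking $m=n$ and $T=nd$ gives networks with $N=O(n)$, $d_{\max}\le d$ and program size $\Omega(n^2d)$, for any polynomially bounded $d$. This matches the size $O(N^2d_{\max})$ in [1].

**Corollary 2.** *Fix $\gamma\ge1$. For $m\le T\le m^\gamma$, there is a 0/1 knapsack polytope with $O(m)$ items, capacity $O(T)$ and extension complexity $\Omega(mT)$. This matches the size of the dynamic programming formulation.*

*Proof:* Take the lists and the number $\tau$ from Lem. 6, with a prime $q\ge\gamma+1$ and $\Lambda=\Lambda_q$. Put $\mu_a\triangleq(k+1)^{a-1}+(k+1)^k$. An entry $z$ of $A_a$ becomes an item of weight $z+kT\mu_a$. The capacity is $\tau+kT\sum_a\mu_a$.

At most $k$ items fit, and their entries sum to less than $kT$. Comparing residues modulo $kT$ and then digits in base $k+1$ shows that a set fills the knapsack exactly if and only if it has one entry from each list and these entries sum to $\tau$. So the face on which the knapsack is full maps linearly onto $\Pi(Y)$. Apply Thm. 1. ∎

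## VI. Conclusion

For polynomially bounded deadlines, no linear program for the deadline test of Min-Max-Delay improves on time expansion by more than a constant factor in the worst case. On every three-hop network, listing the critical paths is optimal up to a logarithmic factor. We do not know whether that logarithm is necessary. We also leave open whether the bound $\Omega(|E|T)$ holds with a constant independent of $\gamma$, and how far it extends to superpolynomial deadlines.
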